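# Lower Bounds for On-Line Policy Iteration Relative to Rollout

Claude

*Autonomous unpublished manuscript*

**Abstract**

The on-line policy iteration (PI) algorithm of Bertsekas for finite-state discounted dynamic programming feeds the controls computed by rollout back into the base policy. It has been suggested that it should therefore do at least as well as rollout. We show that it need not, and we determine the worst case in two senses, assuming exact Q-factor minimization. First, its expected cost is at most that of using rollout for two stages and the base policy thereafter, and this bound is sharp for every discount factor. Second, we construct problems with $n$ nonterminal states, at most $K$ controls per state, and discount factor close to 1, where the rollout policy is optimal, while with high probability the policies generated on-line attain at most an arbitrarily small fixed fraction of its cost improvement for $K^{(1-\theta)n}$ stages. Here $\theta>0$ is arbitrary, $K$ is polynomial in $n$, and there are at most $K^n$ policies in all. One problem serves for all exploration mechanisms that examine at most a given number of states at the first stage, and select each state with at least a given inverse polynomial probability at every stage.

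## 1. ON-LINE POLICY ITERATION AND ROLLOUT FOR DISCOUNTED PROBLEMS

We study the limits of the on-line PI algorithm of [Ber21]. This algorithm improves the current policy at each state that the system visits. Its policies have nonincreasing costs and converge finitely to a locally optimal policy. They converge to an optimal policy if improvements are also made at randomly chosen states. The paper [Ber21] suggests that this exploration may be guided by heuristics or done in parallel, and it argues informally that the algorithm should be at least as good as rollout with the same base policy. We obtain two results, both for exact Q-factor minimization:

(a) The cost incurred along the trajectory is guaranteed to reflect the first two stages of rollout, and in the worst case it reflects no more. Exploration of a bounded number of states per stage does not change this.

(b) Even when the rollout policy is optimal, the algorithm may need $K^{(1-\theta)n}$ stages to find a policy that attains a small fixed fraction of the rollout cost improvement. Here $n$ is the number of nonterminal states, $K$ is a polynomially large number of controls per state, and the discount factor depends on $n$. A single problem has this property for all exploration mechanisms that examine at most a given number of states at the first stage, and always give every state at least a prescribed inverse polynomial probability. The mechanisms may use full knowledge of the problem.

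Result (b) is the main one. It shows that the convergence proof of [Ber21], which rests on the finiteness of the number of policies, gives essentially the right exponent, whichever heuristic is used within this class.

Variants of on-line PI have been proposed in [Cha21] and [LCL26]. Chang [Cha21] cautions that a better base policy is not known to yield a better rollout policy, and this effect underlies our examples. For off-line PI, exponential lower bounds are known for a single-state version [MeC94] and for the classical version [Fea10], [HDJ12], recently even for deterministic problems with two controls per state [ZhY26]. There are also superpolynomial bounds for uniformly random improvements [FHZ11], for combinations of three classical pivoting rules [DiM23], and for memoryless ranking-based rules [DLM25]. All of these restrict how improvements are selected, whereas our mechanisms may use any information. The closest work on the dependence on $K$ is [ACD20]. It obtains $\Omega(K^{n/2})$ iterations for one specially designed rule, and $\Omega(Kn)$ iterations for arbitrary state selection when the improving control of least index is used.

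We consider states $0,1,\ldots,n$, where $0$ is cost-free and absorbing, and has a single control. A control $u$ from the finite set $U(x)$ has expected cost $g(x,u)$ and leads from $x$ to $y$ with probability $p_{xy}(u)$. The discount factor is $\alpha\in(0,1)$. We write $J_\mu$ for the cost vector of a stationary policy $\mu$, and $J^*$ for the optimal cost vector. The Q-factors of $\mu$ and the Bellman operators are

$$Q_\mu(x,u)=g(x,u)+\alpha\sum_y p_{xy}(u)J_\mu(y),$$

$$(T_\mu J)(x)=g\big(x,\mu(x)\big)+\alpha\sum_y p_{xy}\big(\mu(x)\big)J(y),\qquad (TJ)(x)=\min_\mu\,(T_\mu J)(x).$$

These operators are monotone contractions with fixed points $J_\mu$ and $J^*$, and $\mu$ is optimal if and only if $TJ_\mu=J_\mu$ [Put94].

An *improvement operation* at $x$ keeps $\mu(x)$ if $\min_u Q_\mu(x,u)=J_\mu(x)$, and otherwise replaces it by a control $\bar u$ with $Q_\mu(x,\bar u)<J_\mu(x)$. We call the operation *$\delta$-accurate* if

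$$J_\mu(x)-Q_\mu(x,\bar u)\ge\delta\Big(J_\mu(x)-\min_{u\in U(x)}Q_\mu(x,u)\Big).$$

We call it *exact* if $\bar u$ is the first minimizer in a fixed ordering of $U(x)$. Given a base policy $\mu^0$, the *rollout policy* $\tilde\mu$ results from simultaneous exact operations at all states, so that $T_{\tilde\mu}J_{\mu^0}=TJ_{\mu^0}$.

At stage $k$, on-line PI chooses a set $S_k$ that contains the current state $x_k$. It obtains $\mu^{k+1}$ from $\mu^k$ by improvement operations at the states of $S_k$, all based on $J_{\mu^k}$, and then applies the control $\mu^{k+1}(x_k)$. The basic algorithm has $S_k=\{x_k\}$, and any other members of $S_k$ represent exploration. For arbitrary sets $S_k$, monotonicity yields

$$J_{\mu^{k+1}}\le T_{\mu^{k+1}}J_{\mu^k}\le J_{\mu^k},\tag{1.1}$$

and the second inequality is strict at each state whose control changes.

## 2. THE COST INCURRED ALONG THE TRAJECTORY

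Let $g_k=g\big(x_k,\mu^{k+1}(x_k)\big)$, and let $\hat J(x_0)=E\{\sum_{k\ge0}\alpha^kg_k\}$ be the expected cost of operating the system with on-line PI. The cost of rollout is the limit of $T_{\tilde\mu}^\ell J_{\mu^0}$ as $\ell\to\infty$. We first show that on-line PI does at least as well as the term $\ell=2$.

> **Proposition 2.1:** With exact operations and any form of exploration,
> $$\hat J(x_0)\le(T_{\tilde\mu}^2J_{\mu^0})(x_0).$$

**Proof:** Bellman's equation for $\mu^{k+1}$ and Eq. (1.1) give

$$E\{J_{\mu^{k+1}}(x_k)\}=E\{g_k+\alpha J_{\mu^{k+1}}(x_{k+1})\}\ge E\{g_k+\alpha J_{\mu^{k+2}}(x_{k+1})\}.$$

Iterating from $k=1$, we obtain $\hat J(x_0)\le E\{g_0+\alpha J_{\mu^2}(x_1)\}$. Since $x_1\in S_1$,

$$J_{\mu^2}(x_1)\le(T_{\mu^2}J_{\mu^1})(x_1)=(TJ_{\mu^1})(x_1)\le(TJ_{\mu^0})(x_1)=(T_{\tilde\mu}J_{\mu^0})(x_1).$$

The result follows because $\mu^1(x_0)=\tilde\mu(x_0)$. **Q.E.D.**

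The next proposition shows that all the later gains of rollout can be lost.

> **Proposition 2.2:** Let $\alpha,\delta\in(0,1)$, and let $r\ge0$ be an integer. There is a problem with discount factor $\alpha$, at most three controls per state, and costs in $[-1,0]$, together with a state $x_0$ and a base policy with $J_{\mu^0}=0$, such that $\tilde\mu$ is optimal and incurs cost $-1$ at every stage starting from $x_0$. On the other hand, on-line PI with exact operations and $|S_0|\le r+1$ satisfies
> $$\hat J(x_0)\ge-(1+\alpha)-\delta.$$

**Proof:** Choose $n$ so that $\beta=2(r+1)/n$ satisfies $\beta\le\delta(1-\alpha)$. Each of the states $1,\ldots,n$ has three controls:

- *Stop* costs $0$ and leads to state $0$.
- *Roam* costs $-1$ and leads to a uniformly distributed state in $\{1,\ldots,n\}$.
- *Return* costs $-1+\alpha\beta/4$, and leads to state $1$ with probability $\beta$ and to state $0$ otherwise.

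Let $x_0=1$, and let $\mu^0$ stop everywhere. Then $\tilde\mu$ roams everywhere and is optimal.

Suppose that $S_0$ contains $s$ nonterminal states, so that $s/n\le\beta/2$. Under $\mu^1$ these states, which include state $1$, roam and have cost $-v$, where $v=1/(1-\alpha s/n)\ge1$. The other states have cost $0$. Hence at every nonterminal $x$,

$$Q_{\mu^1}(x,\text{return})=-1+\alpha\beta/4-\alpha\beta v<-1-\alpha\beta v/2\le Q_{\mu^1}(x,\text{roam})<0.$$

The algorithm therefore selects return at $x_1$, and $x_2=0$ with probability $1-\beta$. Thus $\hat J(x_0)\ge-1-\alpha-\beta/(1-\alpha)$. **Q.E.D.**

The basic algorithm can be worse than rollout in deterministic problems too. Let the base policy stop at no cost at states 1, 2, and 3. Add the transitions $1\to2$, $2\to1$, $2\to3$, and $3\to0$, with costs $-1$, $0$, $-\alpha/2$, and $-c$, respectively, where $c>0$. From state 1, rollout has cost less than $-\alpha^2c$. On-line PI alternates forever between states 1 and 2, at cost $-1/(1-\alpha^2)$, however large $c$ is.

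## 3. THE NUMBER OF STAGES NEEDED TO MATCH ROLLOUT

With exploration, the policies $\mu^k$ eventually become optimal, so one may hope that a loss of the preceding type affects only the early operation of a system that is restarted from time to time. We will show that the policies themselves can remain poor for an exponentially long time.

In our example, the improvement at the initial state starts a counter. While the counter runs, it keeps creating small improvements at the states where a large one is available. The small improvements have the better Q-factors, so they postpone the large one until the count is over.

### *Problems Specified by Ordered Lists*

A *list system* assigns to each state $x=1,\ldots,n$ an ordered list of at most $K$ affine functions $f_{x,1},f_{x,2},\ldots$ of $z\in\Re^n$, called *entries*. We require that for some weights $s_x\in(0,1]$, every entry $b+\sum_ya_yz(y)$ at $x$ satisfies

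$$\sum_{y=1}^n|a_y|\,\frac{s_x}{s_y}\le\frac1{4n}.\tag{3.1}$$

The coefficients may have either sign. A policy $\mu$ selects one entry from each list. The selected entries define a contraction of modulus at most $1/4$ with respect to the norm $\|z\|=\max_xs_x|z(x)|$, whose fixed point we denote by $z_\mu$. Entry $u$ at $x$ is *improving* if $f_{x,u}(z_\mu)>z_\mu(x)$.

We convert a list system to a discounted problem by using self-transitions to scale Q-factor differences. Scaling of this type is used in [FeS15] and [DiM23].

> **Proposition 3.1:** For every list system and $\delta\in(0,1)$, there is a discounted problem with states $0,\ldots,n$, whose controls at $x\ne0$ are the entries at $x$, such that
> $$-J_\mu(x)=s_xz_\mu(x)+\frac1n\sum_{y=1}^ns_yz_\mu(y),\qquad x=1,\ldots,n.\tag{3.2}$$
> Every $\delta$-accurate operation at $x$ selects the first improving entry, and makes no change if there is none.

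**Proof:** By using $s_xz(x)$ as variables and multiplying the entries at $x$ by $s_x$, we may assume that all weights are 1. Introduce the invertible change of variables

$$V(x)=z(x)+\frac1n\sum_yz(y),\qquad z(x)=V(x)-\frac1{2n}\sum_yV(y).$$

For an entry $f_{x,u}(z)=b+\sum_ya_yz(y)$, let $\bar a=\sum_ya_y$ and $q_y=a_y+(1-\bar a)/(2n)$. Then

$$f_{x,u}(z)-z(x)=b+\sum_yq_yV(y)-V(x).$$

By Eq. (3.1), we have $q_y\ge1/(8n)$ and $\sum_yq_y=(1+\bar a)/2\le3/4$. For $\epsilon\in(0,1)$, define

$$\alpha=1-\epsilon^K/4,\qquad g(x,u)=-\epsilon^ub,\qquad \alpha\,p_{xy}(u)=\epsilon^uq_y+(1-\epsilon^u)1_{\{y=x\}},\quad y=1,\ldots,n.$$

These probabilities sum to at most $(1-\epsilon^u/4)/\alpha\le1$, and we assign the remainder to state $0$. With $J=-V$ and $J(0)=0$, we obtain

$$J(x)-g(x,u)-\alpha\sum_yp_{xy}(u)J(y)=\epsilon^u\big(f_{x,u}(z)-z(x)\big).$$

For $z=z_\mu$ and $u=\mu(x)$ the right side vanishes. This proves Eq. (3.2), and also that

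$$J_\mu(x)-Q_\mu(x,u)=\epsilon^u\big(f_{x,u}(z_\mu)-z_\mu(x)\big).$$

Choose $0<\gamma\le\Gamma$ so that $[\gamma,\Gamma]$ contains all the positive numbers of the form $f_{x,u}(z_\mu)-z_\mu(x)$. There are finitely many of these, and they do not depend on $\epsilon$. Take $\epsilon<\delta\gamma/\Gamma$. If $u$ is the first improving entry, it reduces the Q-factor by at least $\epsilon^u\gamma$. Later entries reduce it by at most $\epsilon^{u+1}\Gamma<\delta\epsilon^u\gamma$, and earlier entries do not reduce it. Hence $u$ is the only $\delta$-accurate choice. **Q.E.D.**

### *A Counter Started by the First Improvement*

Fix $\delta\in(0,1)$ and positive integers $r,R,W$. Let

$$m=\lceil(r+1)/\delta\rceil,\qquad n\ge m+3,\tag{3.3}$$

and note that $m\ge r+2$. Put

$$N=n-m-1,\qquad B=NR+1,\qquad G=32n^2B.$$

We call states $1,\ldots,N$ *digits*, states $N+1,\ldots,N+m$ *locks*, and state $n$ the *trigger*.

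We first describe short lists of affine functions, called *options*, which will later be expanded into entries. Define

$$C_d(z)=d,\qquad I(z)=B\big(1-2z(n)\big),\qquad F(z)=\sum_{y=N+1}^{N+m}z(y)-(r+1)Gz(n),$$

and, at a digit $x<N$,

$$P_h(z)=B\big(1+2h-2z(x+1)\big).$$

The options are ordered as follows.

| State | Options |
|---|---|
| Digit $1$ | $C_R,\ P_0,\ldots,P_{R-1},\ I,\ F$ |
| Digit $x$, $1<x<N$ | $C_0,\ldots,C_R,\ P_0,\ldots,P_{R-1},\ I,\ F$ |
| Digit $N$ | $C_0,\ldots,C_R,\ I,\ F$ |
| Lock | $C_0,\ I,\ C_G$ |
| Trigger | $C_0,\ C_1$ |

A *configuration* $\sigma$ selects one option at each state. Since an option at $x$ depends only on the $z(y)$ with $y>x$, the selected options have a unique fixed point $z_\sigma$, which has integer components. We call $z_\sigma(x)$ the *score* of $x$, and $o(z_\sigma)$ the *value* of an option $o$.

The *base configuration* uses $C_0$ at the trigger and $I$ elsewhere. All states except the trigger then have score $B$. The options $P_h$ have negative values, and $F$ has value $mB$. Thus at every state the last option has value greater than the score, and all the other unselected options have smaller values.

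The *final configuration* uses the last option everywhere. The scores of the trigger, the locks, and the digits are then $1$, $G$, and $(m-r-1)G\ge G$, respectively. Every unselected option has value smaller than the score of its state.

Suppose now that only the trigger and at most $r$ other states move from the base configuration to their last options. Call the locks that have moved *open*, and call the other locks and all the digits *live*. For the rest of the construction, the trigger uses $C_1$, the open locks use $C_G$, and the live locks use $I$ or $C_0$. In all such configurations,

$$I(z_\sigma)=-B,\qquad F(z_\sigma)\le-G.\tag{3.4}$$

Let $\sigma^0$ be the configuration where every live state uses its first option. We generate $\sigma^1,\sigma^2,\ldots$ as follows. For even $j$, each digit $x$ uses a constant $d_x\in\{0,\ldots,R\}$ in $\sigma^j$, with $d_1=R$. The sequence ends if all the $d_x$ equal $R$. Otherwise, let $i\ge2$ be the least index with $d_i<R$.

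(1) In $\sigma^j$, the *mover* is digit $i-1$. It changes from $C_R$ to $P_{d_i}$, and its score becomes $B$. This gives $\sigma^{j+1}$.

(2) In $\sigma^{j+1}$, the mover is digit $i$. It changes from $C_{d_i}$ to $C_{d_i+1}$, which makes the score of digit $i-1$ equal to $-B$. We call the resulting configuration *transient for* $\sigma^{j+2}$. Digit $i-1$ then returns to its first option, and this gives $\sigma^{j+2}$.

We also call a configuration *transient for* $\sigma^0$ if it differs from $\sigma^0$ only in that some live states use $I$ or $F$. In a configuration that is transient for $\sigma^j$, the states whose options differ from those of $\sigma^j$ are called *stale*.

To recognize the mover, we attach an affine *test* $t$ to each option of a live state $x$:

$$t(z)=\begin{cases}z(x-1)-R&\text{for }C_d\text{ with }d<R\text{ at a digit }x,\\[2pt] R-z(x+1)-\sum_{y<x}B^y\big(R-z(y)\big)&\text{for }C_R\text{ at a digit }x<N,\\[2pt] 0&\text{in all other cases.}\end{cases}$$

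We also define $\chi(z)=\sum_{y=1}^Nz(y)-NR$.

> **Proposition 3.2:** The sequence ends at $\sigma^{2M}$, where $M\ge R^{N-1}$. Moreover:
>
> (a) In $\sigma^j$ and in each configuration transient for it, every stale state has a negative score, and is assigned its first option by $\sigma^j$. At every other live state, the options that precede the selected one have values smaller than the score.
>
> (b) In $\sigma^j$, $j<2M$, the new option of the mover has value greater than its score. All unselected options that precede the new one have values smaller than the score.
>
> (c) In $\sigma^j$, $j<2M$, the test of the selected option is at least $1$ at the mover, and at most $0$ at the other live states. Also, $\chi\le0$ if $j$ is even, and $1\le\chi\le B$ if $j$ is odd.

**Proof:** Steps (1) and (2) together increase $d_i$ by 1, and reset $d_{i-1}$ to $0$ if $i\ge3$. Suppose that $d_1=\cdots=d_{i-1}=R$ and $d_i=0$. By induction on $i$, the first $i$ digits all reach $R$ after $M_i$ pairs of steps, with the higher digits unchanged, where $M_2=R$ and $M_i=R(1+M_{i-1})$. Starting from $(R,0,\ldots,0)$, we obtain $M=M_2+\cdots+M_N\ge R^{N-1}$.

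(a) The assertion about stale states follows from Eq. (3.4) and step (2). A selected constant at a live state is preceded only by smaller constants. The remaining case is that of $P_{d_i}$ at digit $i-1$, with score $B$. It is preceded by constants that are at most $R$, and by options $P_h$, $h<d_i$, with values at most $-B$.

(b) In step (1), the options between $C_R$ and $P_{d_i}$ have values at most $-B$, while $P_{d_i}$ has value $B>R$. In step (2), the new option is the next constant. Earlier options are covered by part (a).

(c) A test of the first kind is positive exactly when digit $x-1$ has score $B$, i.e., when $j$ is odd and $x=i$. Consider a test of the second kind, so that $x\ne i$.

- If $x<i-1$, the sum is zero and $z(x+1)\ge R$, so $t\le0$.
- If $x=i-1$, then $j$ is even, the sum is zero, and $t=R-d_i\ge1$.
- If $x>i$, the sum is at least $B^i+B^{i-1}(R-B)\ge R$, while $z(x+1)\ge0$, so $t\le0$.

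Finally, for even $j$ all digit scores lie in $[0,R]$. For odd $j$, one is $B=NR+1$ and the others lie in $[0,R]$. This gives the bounds on $\chi$. **Q.E.D.**

### *Timers That Enforce the Order of the Moves*

We next ensure that the counter runs correctly whichever states are updated. We use timers, which play a role similar to the deceleration lanes of [Fri09] and [Fea10]. Here they are built from controls rather than states, so they can run for much longer than $n$ stages.

Call the options of digits and locks that precede $I$ *working options*. For a working option with test $t$, define three *modes* $c=0,1,2$ by the functions

$$\psi_0=0,\qquad\psi_1=3\chi-2,\qquad\psi_2=3B(2t-1)+2.$$

At an integer vector, their values are distinct modulo 3. We call the mode with the largest value at $z_\sigma$ *preferred*. By Prop. 3.2(c), for $j<2M$,

$$\text{the preferred mode in }\sigma^j\text{ is }2\text{ at the mover, and }j\bmod2\text{ at the other live states.}\tag{3.5}$$

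Put

$$L_2=3W+1,\qquad D=3W+WL_2,\qquad L_0=L_1=L=D+3W+1.$$

We replace each working option $o$ by the block of entries

$$o(z)+\eta\Big(\psi_c(z)+\frac{\ell}{2L}\Big),\qquad c=0,1,2,\quad \ell=1,\ldots,L_c,\tag{3.6}$$

where $\eta>0$ is given below. We call $\ell$ the *timer*. Within a block, entries are ordered by increasing timer, and then by increasing mode. Every other option becomes a single entry. A block has $6W^2+17W+3\le26W^2$ entries, so a list has at most

$$26(2R+1)W^2+2\le80RW^2$$

entries. Each policy $\mu$ determines a configuration $\sigma$ through the options of its entries.

Let $\rho=1/(16nB)$, so that $\rho G=2n$. We use the weights

$$s_n=1,\qquad s_x=\rho\ \text{ at locks},\qquad s_x=\frac{\rho^{N+1-x}}{mG}\ \text{ at digits},$$

of which $s_1$ is the smallest. Let $A\ge n$ be an integer that bounds the sum of the absolute values of the coefficients, including the constant term, of every option and every $\psi_c$. Set $\eta=s_1/(100A^{n+2})$.

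The left side of Eq. (3.1) is at most $2B\rho=1/(8n)$ for $P_h$ and $I$. It is at most $1/G+\rho\le1/(8n)$ for $F$. The added term in Eq. (3.6) contributes at most $\eta A/s_1\le1/(8n)$. We have thus defined a list system, and from now on we work with the discounted problem given by Prop. 3.1.

> **Proposition 3.3:** Let $\mu$ have configuration $\sigma$. Then $|z_\mu(x)-z_\sigma(x)|\le1/(25A)$ for all $x$. At any state, the entries of an option with value greater than the score are all improving, and those of an option with smaller value are not. Moreover, a $\delta$-accurate operation at a digit or lock acts as follows.
>
> (a) If the score is negative, the state moves to its first option, with timer 1.
>
> Suppose instead that the state uses a working option, with mode $c$ and timer $\ell$, and that all earlier options have values smaller than the score.
>
> (b) If $c$ is not preferred, the state keeps its option and moves to a mode with a larger value of $\psi$, with timer 1.
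>
> (c) If $c$ is preferred and $\ell<L_c$, the timer increases by 1 and nothing else changes.
>
> (d) If $c$ is preferred and $\ell=L_c$, no entry of the current block is improving. In this case we say that the timer *expires*.

**Proof:** Back substitution gives $|z_\sigma(x)|\le A^n$, so $|\psi_c(z_\sigma)|\le A^{n+1}$. The contraction associated with $\mu$ therefore moves $z_\sigma$ by at most $2\eta A^{n+1}$ in norm. It follows that $\|z_\mu-z_\sigma\|\le4\eta A^{n+1}$, and division by $s_1$ gives the first assertion.

Each option and each $\psi_c$ thus differs by at most $1/25$ between $z_\mu$ and $z_\sigma$. The added term in Eq. (3.6) has absolute value at most $1/25$ at $z_\mu$. Hence an entry, evaluated at $z_\mu$, is within $2/25$ of the integer value of its option. This proves the second assertion. It also proves (a), since the first option is a nonnegative constant.

Within the current block, the entry with mode $c'$ and timer $\ell'$ is improving exactly when

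$$\psi_{c'}(z_\mu)-\psi_c(z_\mu)+\frac{\ell'-\ell}{2L}>0.$$

For $c'=c$ this means that $\ell'>\ell$. For $c'\ne c$ it means that $\psi_{c'}(z_\sigma)>\psi_c(z_\sigma)$, whatever the timers are, because these are distinct integers and $2/25+1/2<1$. Parts (b)–(d) follow from the order of the entries. **Q.E.D.**

### *The Lower Bound*

We say that a sequence of sets $S_0,S_1,\ldots$ is *$W$-fair* if each of the states $1,\ldots,n$ belongs to $S_k\cup\cdots\cup S_{k+W-1}$ for every $k\ge1$. The number $W$ may be much larger than $n$. The following proposition is our main result. It holds for all such sequences at once, so it does not depend on the course of the trajectory or on any restarts.

> **Proposition 3.4:** Let $\delta\in(0,1)$, let $r,R,W$ be positive integers, and let $m,n$ satisfy Eq. (3.3). There is a discounted problem with states $0,\ldots,n$ and at most $80RW^2$ controls per state, and a base policy $\mu^0$, such that:
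>
> (a) The rollout policy $\tilde\mu$ is optimal, and $J_{\tilde\mu}(n)<J_{\mu^0}(n)$.
>
> (b) For every $W$-fair sequence with $n\in S_0$ and $|S_0|\le r+1$, the policies generated by $\delta$-accurate operations satisfy
> $$J_{\mu^0}(n)-J_{\mu^k}(n)\le\delta\big(J_{\mu^0}(n)-J_{\tilde\mu}(n)\big)\tag{3.7}$$
> through at least $R^{\,n-m-2}$ changes of policy. In particular, Eq. (3.7) holds for all $k\le R^{\,n-m-2}$.

**Proof:** We use the problem constructed above, and let $\mu^0$ correspond to the base configuration. By the comparisons made for that configuration and Prop. 3.3, the last entry is the only improving entry at each state. Thus $\tilde\mu$ corresponds to the final configuration. It has no improving entries, so it is optimal.

At stage 0, the trigger and at most $r$ other states move to their last entries. The trigger and the open locks never change again, since their other options have smaller values from then on.

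Let "time $k$" refer to the policy $\mu^k$. We claim that there are times $1=k_0<k_1<\cdots<k_{2M}$ with the following two properties:

(i) At time $k_j$, and also at all times $k_j<k<k_{j+1}$ if $j<2M$, the configuration is $\sigma^j$ or is transient for $\sigma^j$.

(ii) At time $k_j$, every live state is stale, or has timer 1, or has mode $(j-1)\bmod2$ and timer at most $D+1$.

At time $k_0=1$ the configuration is transient for $\sigma^0$, and all live states are stale. Assume that the assertions about time $k_j$ hold, with $j<2M$. By Props. 3.2(a) and 3.3, until a timer expires, the only changes of option are those of stale states to their options in $\sigma^j$.

We first show that no timer expires in stages $k_j,\ldots,k_j+3W-1$. Consider a live state that is not stale at the start of one of these stages, with no expiry having occurred since time $k_j$. If its timer has been 1 at or after time $k_j$, it is now at most $3W<L_2\le L$. Otherwise, the state has kept its mode $(j-1)\bmod2$, and its timer is at most $D+3W<L$. In neither case can it expire.

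By fairness, the configuration is $\sigma^j$ at time $k_j+W$. Each live state is updated at least twice in the next $2W$ stages. There are only three modes, so at time $k_j+3W$ every live state has its preferred mode. From then on, updates only increase timers, until one expires.

By Eq. (3.5), each live state other than the mover now has mode $j\bmod2$. By (ii), its timer must have been 1 at or after time $k_j$. This timer is therefore at most $1+k-k_j$ at time $k$, and it cannot be the first to expire at a stage $k\le k_j+D-1$.

The mover has mode 2, so its timer expires within $L_2$ further updates. This happens at a stage no later than

$$k_j+3W+WL_2-1=k_j+D-1.$$

Let $k_{j+1}$ be the time just after that stage. By Props. 3.2(b) and 3.3, the mover takes its prescribed new option, with timer 1. The configuration is then $\sigma^{j+1}$ or is transient for it. All other live states have mode $j\bmod2$ and timer at most $D+1$. This proves the claim.

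The policy thus changes at least $2M\ge R^{N-1}=R^{\,n-m-2}$ times by time $k_{2M}$. It remains to compare costs by means of Eq. (3.2). For $1\le k\le k_{2M}$, each open lock $y$ has $s_yz_{\mu^k}(y)=\rho G=2n$. The corresponding quantity is $1$ at the trigger, and at most $\rho(B+1)\le1$ at each live state. Hence

$$-J_{\mu^k}(n)\le2+2r.$$

The scores of the base and final configurations give

$$0\le-J_{\mu^0}(n)\le1,\qquad -J_{\tilde\mu}(n)\ge1+2m.$$

Thus rollout improves the cost at state $n$ by at least $2m$, while $\mu^k$ improves it by at most $2(r+1)\le2m\delta$. **Q.E.D.**

The problem data can be taken to be rational, with length polynomial in $n$, $R$, and $W$. Indeed, the list coefficients have polynomial length, and by Cramer's rule so do suitable $\gamma$, $\Gamma$, and $\epsilon$ in Prop. 3.1.

We now turn to random exploration. We say that a mechanism has *floor* $p>0$ if at every stage $k$, each nonterminal state belongs to $S_k$ with conditional probability at least $p$, given the past. This is a uniform version of the positive probability requirement of [Ber21]. The mechanism may otherwise depend in any way on the problem data and the history.

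> **Proposition 3.5:** Let $\delta,r,m,n$ be as in Prop. 3.4, and let $p\in(0,1]$. Let $K\ge2$ be an integer such that $K\ge80W^2$, where $W=\lceil p^{-1}\ln(K^n/\delta)\rceil$. There is a discounted problem with $n$ nonterminal states and at most $K$ controls per state, and a base policy satisfying Prop. 3.4(a), with the following property. For on-line PI with $x_0=n$, $\delta$-accurate operations, and any exploration mechanism with floor $p$ and $|S_0|\le r+1$, there is probability at least $1-\delta$ that Eq. (3.7) holds for all
> $$k\le\Big\lfloor\frac{K}{80W^2}\Big\rfloor^{\,n-m-2}.\tag{3.8}$$

**Proof:** Apply Prop. 3.4 with $R=\lfloor K/(80W^2)\rfloor$, and let $H=R^{\,n-m-2}$. The probability that some state is missed during $W$ consecutive stages among $1,\ldots,H-1$ is at most

$$nH(1-p)^W\le K^ne^{-pW}\le\delta.$$

Outside this event, we obtain a $W$-fair sequence by replacing $S_k$, $k\ge H$, with the set of all states. This replacement does not affect $\mu^0,\ldots,\mu^H$. **Q.E.D.**

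To see the size of the bound, fix $r$, $\delta$, $\theta\in(0,1)$, and $a\ge1$. Let $p=n^{-a}$ and $K=n^b$, where $b>(2a+3)/\theta$ is an integer. Then $W=O(n^{a+1}\log n)$, so for large $n$ the right side of Eq. (3.8) is at least

$$n^{(b-2a-3)(n-m-2)}\ge K^{(1-\theta)n}.$$

Conversely, in any problem of this size, a nonoptimal policy is changed with probability at least $p$ at each stage, and by Eq. (1.1) it never recurs. The expected number of stages to reach an optimal policy is therefore at most $K^n/p$. Thus the exponent is asymptotically sharp.

### *The Role of Fairness*

It may seem that fairness can only help, and that Prop. 3.4 should hold for all sequences $\{S_k\}$. We show that this is false, by adapting the polyhedral diameter argument of Kalai and Kleitman [KaK92], in the monotone form of [Kal92].

> **Proposition 3.6:** In any discounted problem with $n$ nonterminal states and at most $K$ controls per state, an optimal policy can be reached from any policy by fewer than $(2n+1)^{\lceil\log_2(nK)\rceil}$ exact operations at suitably chosen single states.

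**Proof:** Call an exact single-state operation that changes the policy a *move*. Consider problems with at most $n$ designated states, at most $2^j$ state-control pairs at these states, and one control at every other state. Let $f(n,j)$ be the worst-case number of moves needed to reach an optimal policy. We have $f(0,j)=f(n,0)=0$.

For $n,j\ge1$, let $h=f(n,j-1)$. Let $\mathcal A$ be the set of pairs at designated states that are used by policies reachable in at most $h+1$ moves.

If $|\mathcal A|\le2^{j-1}$, the problem restricted to $\mathcal A$ can be solved in at most $h$ moves. By induction along this path, each of its moves is also a move of the original problem, since the original move at the same state selects a pair in $\mathcal A$. For the same reason, the last policy admits no original move, so it is optimal.

Otherwise, let $\Phi(\mu)=\sum_xJ_\mu(x)$, which decreases with every move. Among the policies that use some pair in $\mathcal A$, take one with the least value $\bar\Phi$ of $\Phi$, and let $(x,u)\in\mathcal A$ be a pair that it uses. We reach a policy using $(x,u)$ in at most $h+1$ moves. Holding this pair fixed, we reach the value $\bar\Phi$ in at most $f(n-1,j)$ further moves. If the policy is not yet optimal, one more move gives $\Phi<\bar\Phi$. Neither the resulting policy nor any later one uses a pair in $\mathcal A$. Deleting $\mathcal A$ therefore leaves all subsequent moves unchanged, and $h$ more moves suffice.

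In both cases $f(n,j)\le2f(n,j-1)+f(n-1,j)+2$. By induction,

$$f(n,j)+1\le2(2n+1)^{j-1}+(2n-1)^j\le(2n+1)^j.$$

Taking $j=\lceil\log_2(nK)\rceil$ completes the proof. **Q.E.D.**

Thus, for $K$ polynomial in $n$, some off-line choice of states always succeeds in $n^{O(\log n)}$ operations. On our problems, the requirement that every state be explored regularly, which is what secures global convergence, raises this number to at least $K^{(1-\theta)n}$.

## 4. CONCLUDING REMARKS

We have shown that monotonic improvement of the base policy does not preserve the performance of rollout. Rollout amounts to a Newton step for Bellman's equation, while the worst-case guarantee of on-line PI along its trajectory amounts to two applications of $T_{\tilde\mu}$. Moreover, when a single Newton step would solve the problem, carrying it out at only a few states may cause a delay whose exponent nearly matches that of the number of policies, no matter how many states are updated in parallel afterwards.

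The examples of Section 3 have a discount factor exponentially close to 1. For a fixed discount factor, exact operations and $W$-fairness give $J_{\mu^{k+W}}\le TJ_{\mu^k}$ for $k\ge1$, so the error decreases geometrically. Some accuracy requirement is also needed in Prop. 3.4. If $\mu^*$ is optimal and $\mu$ is not, then $Q_\mu\big(x,\mu^*(x)\big)<J_\mu(x)$ at some state $x$, so a method that may select any improving control can finish in $n$ well-chosen operations.

Our construction uses a number of controls that grows with $n$ and $1/p$. We do not know whether a superpolynomial bound holds for all exploration mechanisms with an inverse polynomial floor when the number of controls is fixed. We also leave open the corresponding question for the variant of [Cha21], which compares the costs of the modified policies rather than Q-factors.
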